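# No Dynamic Control Theory over local sensors can choose a way home in all planar grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We establish a limit on control knowledge in dynamic Answer Set Programming. A single robot must reach its home on a finite planar grid with obstacles. Its plans are filtered by a fixed propositional control theory that reads the actions, the adjacent walls, marks for start and home, and the compass direction of home. The theory may use arbitrary dynamic formulas and auxiliary atoms. We assume that it leaves at least one plan in every connected grid, and prove two consequences. First, for every $n\ge2$ there is a grid with $n$ marked obstacles in which it leaves a plan in *every* homotopy class of routes around them. In particular, the number of plans grows exponentially with the horizon. Second, for every $N\ge2$ there is a grid of size polynomial in $N$ in which it leaves at least $N$ plans at the *first* satisfiable horizon. Both results extend Budach's theorem on labyrinths from deterministic controllers to constraints on whole plans. They rest on a zero-one law for finite graphs lifted along rational maps of the sphere.

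## 1 Introduction

Good directions are short, and they still work after a street has been closed. Control knowledge in planning is meant to be of this kind. An action theory says which plans are feasible. A control theory, written once for a whole domain, says which of them deserve attention. This idea underlies Golog [15] and planning with temporal control formulas [2]. Cabalar, Diéguez, Schaub and Laferrière [7] implemented it for Answer Set Programming (ASP) by adding constraints from linear dynamic logic to the solver *telingo*. Their example is an elevator. One formula, independent of the number of floors, leaves exactly two plans in each instance they tabulate, whereas the action theory alone admits up to 200900.

Their work is motivated by robotic intra-logistics, where robots move among obstacles. We ask whether the effect seen in the elevator survives the step from a shaft to a floor. We consider the simplest task, in which one robot has to get home, and propositional control theories over its actions and local sensors. Such a theory is *safe* if it leaves some plan in every warehouse.

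Budach [5] proved that no deterministic finite automaton explores all planar mazes. This does not answer our question, because a control theory need not find the way. The solver does that, and even the empty theory is safe. A control theory only has to choose among complete plans, and it may inspect their future as well as their past. We show that even this is impossible. Our contributions are the following:

1. We prove a zero-one law. In suitable warehouses, every recurrent mode of a finite-state constraint is either confined or able to follow any prescribed curve.
2. We show that every safe control theory leaves, in some warehouse, all ways of passing around $n$ marked obstacles.
3. We show that every safe control theory leaves unboundedly many plans at the first satisfiable horizon, where incremental solving stops.

For the first item, we build warehouses from rational functions whose derivative is a perfect power. This condition keeps the robot's compass from revealing the construction, and it is preserved under composition. The second item follows in Section 3. The third needs a further argument, given in Section 4, because a control theory can break ties by imposing delays. Section 2 fixes the setting, Section 5 discusses related work, and Appendix A contains the proofs.

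## 2 Dynamic control theories

We recall Dynamic Equilibrium Logic over finite traces [6, 7]. Dynamic formulas and path expressions over a finite alphabet are given by

$$\varphi ::= a \mid \bot \mid \top \mid [\rho]\varphi \mid \langle\rho\rangle\varphi \qquad\quad \rho ::= \mathsf{step} \mid \varphi? \mid \rho+\rho \mid \rho;\rho \mid \rho^* \mid \rho^- .$$

A *trace* is a finite nonempty sequence of sets of atoms. Formulas are evaluated on pairs $\langle\mathbf H,\mathbf T\rangle$ of traces of equal length with $H_i\subseteq T_i$. An atom holds at time $i$ if it belongs to $H_i$. A path expression denotes a relation on time points. Here $\mathsf{step}$ is the successor relation, and $\varphi?$ is the identity on the points satisfying $\varphi$. The other operators are union, composition, reflexive transitive closure and converse. The formula $\langle\rho\rangle\varphi$ holds if $\varphi$ holds at some $\rho$-successor. The formula $[\rho]\varphi$ holds if $\varphi$ holds at all $\rho$-successors, both in $\langle\mathbf H,\mathbf T\rangle$ and in $\langle\mathbf T,\mathbf T\rangle$.

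Boolean connectives, $\Box$ (always) and $\mathbf F$ (final state) are derived as in [7]. A propositional formula $\phi$ used as a path expression stands for $\phi?;\mathsf{step}$. A trace $\mathbf T$ is *stable* for a theory if $\langle\mathbf T,\mathbf T\rangle$ satisfies the theory at time $0$ and no other pair $\langle\mathbf H,\mathbf T\rangle$ does.

**Definition 1 (Warehouse, plan).** A *warehouse* is a finite set of *cells* in $\mathbb Z^2$, connected under horizontal and vertical adjacency, with two distinguished cells called *start* and *home*. All other points of $\mathbb Z^2$ are *walls*. A *plan* is a sequence of actions $\mathit{north},\mathit{east},\mathit{south},\mathit{west},\mathit{wait}$ that leads through cells from start to home. Its *horizon* is the number of actions plus one. Its *route* is the polygonal curve it describes.

The alphabet $\mathcal A$ consists of the five actions and the following *sensors*, where $d$ ranges over the four directions:

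- $\mathit{free}_d$: the neighbor in direction $d$ is a cell;
- $\mathit{to}_d$: home lies strictly further in direction $d$;
- $\mathit{start}$ and $\mathit{home}$: the robot is on that cell.

The trace of a plan lists, at each time, the true sensors and the action taken. Its last state contains no action.

**Definition 2 (Control theory).** A *control theory* is a finite set $\Gamma$ of dynamic formulas over an alphabet containing $\mathcal A$. It *accepts* the restrictions to $\mathcal A$ of the stable traces of $\Gamma\cup\{\Box(a\vee\neg a)\mid a\in\mathcal A\}$. A plan is *conformant* if its trace is accepted. The theory is *safe* if every warehouse has a conformant plan.

The integrity constraints $\bot\leftarrow\neg\gamma$ of [7] are a special case. They accept the classical models of $\gamma$. For example, take for $\gamma$ the formula

$$\langle(\mathit{to}_{\mathit{east}}\wedge \mathit{east})^*;(\mathit{to}_{\mathit{west}}\wedge \mathit{west})^*;(\mathit{to}_{\mathit{north}}\wedge \mathit{north})^*;(\mathit{to}_{\mathit{south}}\wedge \mathit{south})^*\rangle\,\mathbf F .$$

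This leaves exactly one plan in every rectangular warehouse, but it is not safe. Forbidding waits and immediate reversals is safe, but lets the robot circle any free-standing obstacle.

We need only the following standard fact about the logic.

**Proposition 1.** A set of traces over $\mathcal A$ is the set accepted by some control theory iff it is regular.

## 3 Routes left by safe control theories

Two curves with the same ends are *homotopic* in a region if one can be deformed into the other inside the region while the ends stay fixed.

**Theorem 1 (All routes).** Let $\Gamma$ be a safe control theory and $n\ge2$. There is a warehouse with walls $p_1,\dots,p_n$ such that every curve from start to home in $\mathbb R^2\setminus\{p_1,\dots,p_n\}$ is homotopic there to the route of a conformant plan.

Moreover, there are $\lambda_0$ and $L$ such that, for every $j$, this warehouse has $2^j$ conformant plans of horizon $\lambda_0+jL$ with pairwise non-homotopic routes.

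For the proof, we fix a deterministic finite automaton with state set $Q$ for the traces accepted by $\Gamma$. A *configuration* is a cell together with a state. We first build corridors that this automaton cannot tell apart.

Identify the plane with $\mathbb C$ and add the point $\infty$ to obtain the sphere. Put $P=\{0,1,\infty\}$ and $\Sigma=\mathbb C\setminus\{0,1\}$. Let $\Theta$ be the union of the boundaries of the axis-parallel unit squares centered at $0$ and $1$. This graph has two vertices and three edges, and each of its three faces contains one point of $P$. We orient the edges from the upper to the lower vertex.

Given an integer $k$, a *corridor* for an edge of $\Theta$ is a sequence of straight segments obtained as follows. After the first segment of the edge, insert some full left turns, then some full right turns, and then some *teeth*. A full turn consists of four segments, each turning to the same side. A tooth consists of four segments turning left, right, right, left. The three numbers of insertions and all segment lengths must be positive multiples of $k$.

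The ends of corridors are *junctions*. A *passage* is a nonempty sequence of actions from a junction to a junction that visits no junction in between. Its *type* records its first state, its first action, whether it returns to the same junction, and its last state. Under *default readings*, $\mathit{start}$ and $\mathit{home}$ are false and home lies to the north and east.

**Lemma 1.** There is $k\ge3$ such that, under default readings, all corridors for the same edge admit the same passage types from each end. Lengthening one segment by $k$ increases the least length of a passage of a given type by an amount between $0$ and $k|Q|$.

We fix this $k$. The *control graph* $C$ has a vertex $(v,q)$ for each vertex $v$ of $\Theta$ and each $q\in Q$, and an arc for each passage type. We map $C$ to $\Theta$. An arc that changes the junction runs along its edge, and any other arc stays at its vertex.

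Next, we produce many warehouses that look locally like $\Theta$.

**Definition 3 (Flat map).** A nonconstant rational function $\sigma$ is *flat* if its critical values lie in $P$, if $\sigma(P)\subseteq P$, and if its derivative is the $k$-th power of a rational function.

Examples are $z^{k+1}$ and $z^{1-k}$. By the chain rule, flat maps are closed under composition. For flat $\sigma$, the preimage $G_\sigma=\sigma^{-1}(\Theta)$ is a connected cubic plane graph. Each closed face is a disc containing exactly one point of $\sigma^{-1}(P)$, its *center*. In particular, $0$, $1$ and $\infty$ are centers.

**Lemma 2.** For every flat $\sigma$, some homeomorphism of the plane takes $G_\sigma$ to a grid drawing in which every edge is a corridor for its image in $\Theta$. It takes each finite center to a lattice point off the drawing. The drawing can be chosen of size polynomial in the degree of $\sigma$.

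A *warehouse of $\sigma$* consists of the lattice points on such a drawing and an *exit*. The exit leaves an inner cell of a topmost horizontal segment, runs two steps north, and then runs east beyond all other cells. Home is at its end. The start is a junction on the face centered at $0$.

Let $K$ be a finite graph with a continuous map $\iota$ to $\Sigma$. Its *pull-back* under $\sigma$ is the covering graph $\{(x,z)\mid\iota(x)=\sigma(z)\}$, mapped to $\Sigma$ by $z$. The connected components of the pull-back are the *lifts* of $K$. We write $C_\sigma$ for the pull-back of $C$. By Lemma 1, its arcs describe exactly the passage types in any warehouse of $\sigma$, except possibly at junctions on the faces centered at $0$ and $\infty$.

A *simple disc* is a closed topological disc that contains at most one point of $P$ and has none on its boundary. A connected graph $K$ is *tame* if its image lies in a simple disc. It is *full* if every loop in $\Sigma$ based at a vertex is homotopic in $\Sigma$ to a closed walk of $K$ at that vertex. Walks ignore the direction of arcs.

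**Theorem 2 (Zero-one law).** For every finite family of finite connected graphs mapped to $\Sigma$, there is a flat map under which each lift of each graph is tame or full.

To apply this law, we measure distances by faces. For a flat map $\tau$ and points $x\ne y$, let $d_\tau(x,y)$ be the least number of closed faces of $G_\tau$ in a chain from $x$ to $y$ in which consecutive faces meet. Put $d_\tau(x,x)=0$. When speaking of curves and distances, we identify a vertex of a control graph with its junction.

**Lemma 3.** There are a flat map $\sigma$ and an integer $c\ge2$ with the following property. For every flat $\tau$, some vertices of $C_{\sigma\circ\tau}$ can be declared *free* so that, with respect to $d_\tau$:

1. Every closed face of $G_{\sigma\circ\tau}$ has diameter at most $c$.
2. Every directed path without free inner vertices has diameter at most $c$.
3. Let $x,y$ be free and let $y$ be reachable from $x$, possibly with $x=y$. For every curve $\beta$ from $x$ to $y$, some directed path from $x$ to $y$ is homotopic to $\beta$ in the $c$-neighborhood of $\beta$.

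**Lemma 4.** The distance $d_\tau(0,\infty)$ is unbounded over flat maps $\tau$.

Theorem 1 follows from these lemmas. We separate start and home by a ring whose width and circumference are large compared with $c$. By safety, some conformant plan crosses the ring, so it visits a free configuration. There we can insert any tour around obstacles that are spread along the ring.

## 4 Plans at the first horizon

Incremental solvers such as *telingo* stop at the least horizon that admits a plan. Theorem 1 therefore leaves one possibility open. A safe control theory might tolerate many long plans and still make the shortest one unique, for instance by demanding more waits after some maneuvers than after others. This is impossible as well.

**Theorem 3 (First horizon).** For every safe control theory there is a constant $a$ with the following property. For every $N\ge2$, some warehouse with at most $N^a$ cells has at least $N$ conformant plans of least horizon.

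We use the ring from Section 3 and divide the corridors across its middle into many groups of bounded size, called gates. Every plan crosses some gate, and by Lemma 3 each gate alone suffices. Lengthening teeth makes a gate more expensive without changing the available passage types. However, lengths change only in coarse steps, so two given alternatives may never tie. We therefore tune all gates until shortening any one of them lowers the optimum. Shortening a set of gates then yields one of boundedly many optimal values, and a pigeonhole argument produces exact ties.

**Corollary 1.** Suppose that a deterministic finite automaton reads moves and sensors and charges each move a positive integer cost. Then, for every $N$, some warehouse has at least $N$ cheapest move sequences from start to home.

## 5 Discussion

We have shown that a fixed dynamic control theory over local sensors cannot do for all warehouses what the formula in [7] does for the elevator instances. Either it loses all plans somewhere, or it leaves every route around some obstacles and unboundedly many plans at the first horizon. These are worst-case results about the number of plans. Our warehouses are contrived, and we make no claim about solver runtime on typical floors.

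The closest earlier result is Budach's theorem [5]. An automaton exploring all mazes, stopped at home, would define a safe control theory with exactly one plan per warehouse. Each of Theorems 1 and 3 thus implies that there is no such automaton. Hoffmann [12] extended Budach's theorem to one pebble, and Rollik [17] built planar traps for teams of automata without a compass; see [9, 10] for surveys. Those results concern deterministic exploration. We know of no earlier result on the routes or shortest plans that a safe regular constraint must leave.

Several ingredients are borrowed. Covering graphs are a classical means of showing indistinguishability [1]. Corridors that an automaton cannot distinguish come from the labyrinth literature [5, 10], and we pump them with crossing sequences [11]. Lemma 2 applies Tamassia's theorem on orthogonal drawings [18]. Flat maps are special Belyi maps [14], and simplifying loops by repeated lifting is familiar from self-similar groups [16].

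The restriction to finite-state control is necessary. Blum and Kozen [3] gave an automaton with one counter that explores every finite planar maze. Stopped at home, it defines a context-free set of traces with exactly one plan per warehouse. Such sets can be described by recursive procedures, which Golog has and path expressions lack. Likewise, weights that depend on the position can make shortest paths in grids unique [4], while Corollary 1 rules out finite-state weights.

The restriction to local sensors is also necessary. A fluent derived from the true distance to home can point along one shortest path. TALplanner supplies its control rules with such distances through a built-in algorithm [13]. Control rules with variables over cells lie outside our results, too.

It remains open whether the number of plans in Theorem 3 can be made exponential in a power of the warehouse size. Another question is which restricted classes of floors admit a control theory that always leaves at least one plan and at most a bounded number.

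## A Proofs

**Proof of Proposition 1.** Represent $\mathbf H$ and $\mathbf T$ by sets of time points. By induction, satisfaction and the relations of path expressions are definable in monadic second-order logic, which can express transitive closure. Stability and restriction to $\mathcal A$ only add set quantifiers. Every set of finite words definable in this logic is regular [19]. Conversely, every regular set of traces consists of the classical models of some dynamic formula [8]. QED

**Proof of Lemma 1.** A shortest passage of a given type repeats no configuration inside its corridor. It therefore crosses each border between inner cells at most $2|Q|$ times. Let $\kappa$ bound the number of possible sequences of states at these crossings. Put $s=\kappa!$, and let $k$ be a multiple of $s$ with $k\ge\kappa^2s+2$.

Suppose that the corridor contains at least $k$ consecutive copies of a block of moves. Omitting the first and last copy, we find $\kappa s$ disjoint windows of $\kappa$ copies. In each window, two borders between copies have the same crossing sequence. The part between them can be deleted or repeated, and splicing gives a passage of the same type. Some length $d\le\kappa$ of this part occurs in at least $s$ windows. Using $s/d$ of them, we delete or add exactly $s$ copies. Deletion does not lengthen the passage, and each added cell contributes at most $|Q|$ actions.

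Iterating this with a single move as the block proves the second claim. It also shows that the segment lengths do not affect the available types. Now set all lengths to $k$, viewing corridors as words of moves, and take a full turn or a tooth as the block. This proves the first claim. QED

**Proof of Lemma 2.** We use the following theorem [18]. Take a connected plane graph of degree at most four. Prescribe a positive multiple of $90^\circ$ for each angle and a sequence of left and right bends for each edge. Suppose that the angles at each vertex sum to $360^\circ$. Suppose also that each face boundary, traversed with the face on its left, makes a total of $+1$ full left turns, or $-1$ for the outer face. Then the graph has an orthogonal grid drawing with this embedding, these angles and these bends.

Give $G_\sigma$ the angles and bends of its image, and let $t(F)$ be the resulting number of full turns of face $F$. Let $\sigma$ have local degree $e$ at the center $x$ of $F$. Then $t(F)=e$ if $\sigma(x)$ is finite, and $t(F)=-e$ otherwise. For finite $x$, the derivative has order $e-1$ or $-e-1$ at $x$, respectively. Flatness thus gives $t(F)\equiv1\pmod k$ for every bounded face.

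In the sum of all $t(F)$, bends cancel and each vertex contributes half a turn. By Euler's formula, this sum is the number of faces minus two. The required values $\pm1$ have the same sum. Hence the differences between required and actual values sum to zero, and all are multiples of $k$.

Inserting $k$ full turns into an edge transfers $k$ from one adjacent face to the other. Along a spanning tree of the dual graph, we can therefore remove all differences. We also give every edge $k$ further turns to each side and $k$ teeth, which changes no $t(F)$.

Apply the theorem and magnify the drawing by $k$. Rotate it so that one junction is oriented like its image. By connectedness, all junctions then are. Lattice points on the drawing are adjacent only if they are consecutive on it, and each bounded face contains a lattice point off the drawing. Since the embeddings agree, the required homeomorphism exists.

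Finally, the values $|t(F)|$ sum to $3\deg\sigma$, so there are polynomially many bends. Removing rows and columns without bends or vertices before magnifying gives polynomial size. QED

**Lemma 5.**

1. For every continuous family $(\beta_s)_{s\in[0,1]}$ of curves, the lifts of these curves under flat maps $\tau$ have $d_\tau$-diameter bounded independently of $s$ and $\tau$.
2. For every simple disc $\Delta$, the components of $\tau^{-1}(\Delta)$ are simple discs of $d_\tau$-diameter bounded independently of $\tau$.

**Proof of Lemma 5.** Cover the sphere by the open faces of $\Theta$ and finitely many small open discs around points of $\Theta$. A connected set that $\tau$ maps into one of them has diameter at most $2$. By compactness, all $\beta_s$ split into a bounded number of pieces, each inside one member of the cover. This proves item 1.

The disc $\Delta$ contains at most one critical value. Let $x$ be its point of $P$, or any interior point if it has none. Each component of $\tau^{-1}(\Delta)$ is a disc with exactly one point over $x$. It is simple because $\tau(P)\subseteq P$. Now apply item 1 to the radii of $\Delta$ ending in $x$. QED

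**Proof of Theorem 2.** Lifts of tame graphs are tame by Lemma 5. Lifts of full graphs are full: move a loop off the centers, project it, deform the projection into a closed walk, and lift this deformation. Call a graph *undecided* if it is neither tame nor full. Since lifts under a composition are lifts of lifts, it suffices to reduce the number of undecided graphs.

*Basic steps.* We use the flat maps

$$f(z)=(1+(\zeta-1)z)^m \qquad\text{and}\qquad g(z)=(1-z)^{-m}.$$

For $f$ we require $m\equiv1\pmod k$, $\zeta^m=1$ and $|\zeta-1|\ge1$. For $g$ we require $m\equiv-1\pmod k$. The parameters are chosen anew at each use, and $m$ can be taken arbitrarily large and coprime to any given nonzero integers. Both maps have the form $u^{\pm m}$, where $u$ is an affine function of $z$. They send $(0,1,\infty)$ to $(1,1,\infty)$ and $(1,\infty,0)$, respectively.

Write $w_0$ and $w_1$ for winding numbers around $0$ and $1$. The values of $w_0$ on the closed walks of a graph $K$ form a group $\nu\mathbb Z$ with $\nu\ge0$.

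- If $\nu=0$, there is a continuous logarithm $\ell$ on $K$. The lifts are given by $u=\xi\exp(\pm\ell/m)$ with $\xi^m=1$. They have Euclidean diameter $O(1/m)$, so they are tame for large $m$.
- If $\nu>0$ and $m$ is coprime to $\nu$, then $K$ has a single lift.

We always choose $m$ in this way for all undecided graphs, so their number never grows. It remains to dispose of one undecided graph $K$ with $\nu>0$. Fix a base vertex and a closed walk $\eta$ there with $w_0(\eta)=\nu$. A *twist* is a closed walk with $w_0=0$ that has a continuous logarithm $\ell$ winding around $0$ a nonzero number $e$ of times. We may assume that it starts at the base vertex.

*Case 1: $K$ has a twist.* Apply $f$ with $\zeta=\exp(2\pi i\nu j/m)$, where $j=\lfloor m/(2\nu)\rfloor$. In the $u$-plane, the lift contains the closed walks $\exp(\ell/m)$ and $\zeta\exp(\ell/m)$. For large $m$, they lie within $O(1/m)$ of $1$ and $\zeta$ and wind $e$ times around these points. A lift of $\eta^j$ joins their base vertices and follows the circular arc from $1$ to $\zeta$ within $O(1/m)$. It can thus be deformed into that arc, apart from winding near its two ends. In the $z$-plane, the lift therefore has closed walks homotopic to $\alpha^e$ and $\beta^e$, where $\alpha$ and $\beta$ are loops around $0$ and $1$ that generate the fundamental group of $\Sigma$.

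Now pull back under $\psi=g\circ f\circ g\circ g\circ f$, with all five exponents coprime to $e$. Then $\psi(P)=\{\infty\}$. Choose a multiple $t$ of $e$ that is congruent to $1$ modulo all local degrees of $\psi$.

Consider a loop in $\Sigma$ at a vertex over the base vertex. It is homotopic to the lift of a word in $\alpha^{\pm1},\beta^{\pm1}$. Every lift of $\alpha^{t-1}$ or $\beta^{t-1}$ is a closed loop around a single point of $\psi^{-1}(\{0,1\})$. This point is not in $P$, so the loop is contractible in $\Sigma$. We may thus replace $\alpha,\beta$ by $\alpha^t,\beta^t$ in the word. The new word is represented by a closed walk, and hence so is the given loop. All lifts under $\psi$ are therefore full.

*Case 2: $K$ has no twist.* Then no logarithm of a closed walk with $w_0=0$ winds around any point of $2\pi i\mathbb Z$. By the argument principle, the lifts $\xi\exp(\pm\ell/m)$ of such a walk wind around no $m$-th root of unity.

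Apply a basic step, and take a closed walk of the lift at a vertex over the base vertex. Its projection $\delta$ has $w_0(\delta)=jm\nu$ for some integer $j$, so $w_0(\delta\eta^{-jm})=0$. Its winding number around any $m$-th root of unity is therefore $j$ times that of the lift of $\eta^m$. The latter runs through all $m$ preimages of $\eta$. For $\xi^m=1$ we have

$$\prod_{u^m=y}(\xi-u)=1-y \qquad\text{and}\qquad \prod_{u^{-m}=y}(\xi-u)=\frac{y-1}{y}.$$

Hence the lift of $\eta^m$ winds around every root $w_1(\eta)$ times under $f$, and $w_1(\eta)-w_0(\eta)$ times under $g$.

We first apply $f$. Since $z=0,1$ correspond to the roots $1,\zeta$, the lift $K'$ satisfies $w_0=w_1$ on all closed walks. If $K'$ has $\nu=0$ or a twist, we finish as above. Otherwise we apply $g$ and use the same calculation for $K'$. Since $z=0$ corresponds to the root $1$, the new lift has $\nu=0$. One more step makes all its lifts tame. QED

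**Proof of Lemma 3.** Obtain $\sigma$ from Theorem 2, applied to the strongly connected components and the simple directed cycles of $C$. A cycle cannot be full, because the fundamental group of $\Sigma$ is not cyclic. So every arc in a lifted component lies on a tame directed cycle. In particular, the lifted components are the strongly connected components of $C_\sigma$. Declare a vertex of $C_{\sigma\circ\tau}$ free if it lies over a full one. All bounds below are independent of $\tau$.

Item 1 follows from Lemma 5, since the closed faces of $G_\sigma$ are simple discs.

For item 2, project the path to $C_\sigma$. It never returns to a component that it has left, so it changes component boundedly often. Each stay in a tame component has bounded diameter by Lemma 5, and so does each single arc.

For item 3, first follow from $x$ the lift of a shortest directed path between the images of $x$ and $y$ in $C_\sigma$. This lift has bounded diameter. We may thus assume that $x$ and $y$ lie over the same full component $K$.

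Fix a vertex $o$ of $K$ and a walk to $o$ from every vertex of $K$. For each vertex $v$ of $\Theta$, fix a curve $\delta_v$ in $\Sigma$ from $o$ to $v$. For each edge $\varepsilon$ of $\Theta$ from $v$ to $v'$, fullness provides a closed walk at $o$ homotopic to $\delta_v\varepsilon\delta_{v'}^{-1}$. By Lemma 5, all lifts of these finitely many curves and homotopies have bounded diameter.

Using lifts of the fixed walks and curves, extend $\beta$ at both ends to vertices of $G_\tau$. Deform the result into a walk of $G_\tau$ inside the closed faces that it meets. Replace each edge by the corresponding lifted walk of $K$, and undo the extensions. We obtain a walk from $x$ to $y$ that is homotopic to $\beta$ in a bounded neighborhood of $\beta$.

This walk may use some arcs backwards. Each of them lies on a lift of a tame directed cycle, which is contained in a disc of bounded diameter. Replacing the reversed arc by the rest of this cycle is a homotopy inside that disc. The result is the required directed path. QED

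**Proof of Lemma 4.** Here we measure the distance between faces in the dual graph. Since the graphs are cubic, the distance between two distinct centers exceeds it by one.

Let $\tau$ be flat, let $x\neq x'$ be finite centers, and let $m\equiv1\pmod k$. Then

$$z\mapsto\tau\bigl(x+(x'-x)z^m\bigr) \tag{1}$$

is flat. The inner map sends faces onto faces, so any two new faces are at least as far apart as their images. For $m=1-k$, the only face over the one centered at $x$ is the outer face. In this sense, any face can be made the outer one.

Call two edges *$D$ apart* if every face at one has distance at least $D$ from every face at the other. The map $z^{k+1}$ has two edges that are $1$ apart. Take one between the faces centered at $0$ and at a root of unity, and one between the faces centered at $\infty$ and at another root.

Let $\varepsilon,\varepsilon'$ be $D\ge1$ apart. Using (1) if necessary, we assume that $\varepsilon$ separates the outer face from a face with finite center $x$. Apply (1) at $x$ with $m=k+1$. An arc from $x$ to $\infty$ crossing only $\varepsilon$ lifts to $k+1$ arcs inside the faces centered at $0$ and $\infty$. These arcs cut the sphere into sectors. Take lifts of $\varepsilon'$ in two different sectors. Every dual path between their faces visits the face at $0$ or at $\infty$, so these lifts are $2D$ apart.

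Repeating this yields two faces arbitrarily far apart. Make one of them the outer face, and move the center of the other to $0$ by (1) with $m=1$. QED

**The ring.** The next two proofs share a construction. Take $\sigma$ and $c$ from Lemma 3, and a flat map $\tau_0$ with $d_{\tau_0}(0,\infty)>20c$.

For $r=5c,10c,15c$, the points within distance $r$ of $0$ form a connected union of closed faces of the cubic graph $G_{\tau_0}$. The complementary region containing $\infty$ is thus bounded by a simple closed curve, whose points all have distance $r$ from $0$. These three curves are disjoint and nested around $0$. Fix the center of a face that meets the second curve. Fix also an arc that avoids this center and joins the first curve to the third through the annulus between them.

For $m\equiv1\pmod k$, put $\tau(z)=\tau_0(z^m)$, and take any warehouse of $\sigma\circ\tau$. Distances now refer to $d_\tau$. Under $z^m$, the three curves lift to simple closed curves $S_1,S_2,S_3$. The arc lifts to $m$ *rungs*, and the center lifts to $m$ *pillars*. Let $A$ be the closed annulus between $S_1$ and $S_3$. A *door* is a corridor with exactly one end strictly inside $S_2$. The *height* of $z$ is $d_{\tau_0}(0,z^m)$, so heights differ by at most the distance. We record four facts.

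(a) All points of $A$ have distance at least $5c$ from $0$ and $\infty$, because a chain from either of them to $A$ meets $S_1$ or $S_3$. By Lemma 3(1), the graph $C_{\sigma\circ\tau}$ therefore describes all passages that start within distance $3c$ of $A$.

(b) Doors and pillars lie in $A$ and have heights in $[9c,11c]$. Every plan traverses a door, since the start is inside $S_2$ and the corridor bearing the exit is outside.

(c) Rungs, pillars and doors can be given indices in $\mathbb Z_m$, with a bounded number of doors per index and with pillar $j$ between rungs $j$ and $j+1$. Moreover, there is $p$, independent of $m$, such that each rung has distance greater than $c$ from all doors and pillars whose index differs cyclically from its own by at least $p$.

To see this, note that the doors are the lifts of a fixed set of edges of $G_{\sigma\circ\tau_0}$. Fix a logarithm on each of these edges, on the arc and, suitably, at the center. Give index $j$ to the lift $\exp((\log z+2\pi ij)/m)$. It lies within Euclidean distance $O(1/m)$ of $\exp(2\pi ij/m)$. Likewise, all faces of $G_\tau$ other than those at $0$ and $\infty$ have Euclidean diameter $O(1/m)$. By (a), a chain of at most $c$ faces starting at a rung uses only such faces. This gives $p$.

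(d) Consider the sequence of configurations at junctions in a conformant plan. A *transit* is a maximal run of them inside $A$ that includes a junction of height in $[9c,11c]$. By (b), there is a transit, and every passage into a door starts in one.

The first and last junctions of a transit lie within $c$ of $S_1\cup S_3$, so its diameter is at least $3c$. By Lemma 3(2), it has a first free vertex $x$ and a last free vertex $y$, and its parts before $x$ and after $y$ have diameter at most $c$. Hence $x$ and $y$ are joined to $S_1\cup S_3$ by curves of diameter at most $2c$ that contain these parts. We call these curves *tails*. By comparing heights, the $c$-neighborhoods of the tails and of $S_1\cup S_3$ meet no door and no pillar.

**Proof of Theorem 1.** Take $m\ge2pn$. Select the rungs with indices $2pj$ and the pillars with indices $2pj+p$, for $0\le j<n$. The pillars are centers of $G_{\sigma\circ\tau}$, so Lemma 2 makes them walls $p_1,\dots,p_n$.

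Let $R$ be the union of $S_1$, $S_3$ and the selected rungs. Each bounded region of its complement is a disc with at most one selected pillar. Thus every loop based on $R$ is homotopic in $X=\mathbb C\setminus\{p_1,\dots,p_n\}$ to a loop in $R$.

By safety, there is a conformant plan. Let $x$ be the first free vertex of one of its transits. Every loop at $x$ is homotopic in $X$ to a loop in the union of $R$ and the tail of $x$. By (a), (c) and (d), the $c$-neighborhood of this union lies in $X$ and within distance $3c$ of $A$. Lemma 3(3) therefore yields a sequence of actions that leads from configuration $x$ back to $x$ and has the given homotopy class. Inserting it into the plan preserves conformance. These insertions produce every homotopy class of curves from start to home.

For the last claim, take two such action sequences $\alpha,\beta$ that represent distinct free generators of the fundamental group of $X$. The $2^j$ products of $j$ factors from $\{\alpha\beta,\beta\alpha\}$ have equal length and distinct homotopy classes. QED

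**Proof of Theorem 3.** Let $B$ bound the number of doors whose indices lie in an interval of length $2p+k$. Put

$$t=|Q|(1+4B)\qquad\text{and}\qquad M=2k|Q|.$$

These constants do not depend on $m$. Choose $m\equiv1\pmod k$ with $2pN^{tM}\le m<2pN^{tM}+k$. Split $\mathbb Z_m$ into $N^{tM}$ intervals with lengths between $2p$ and $2p+k$. A *gate* is the set of doors with indices in one interval.

*Each gate suffices.* In any warehouse of $\sigma\circ\tau$, fix a gate and a conformant plan. For each transit, join its first and last free vertices by a curve along their tails, along $S_1\cup S_3$, and along the middle rung of the gate's interval. Replace the part of the plan between these vertices by the path from Lemma 3(3). By (a), (c) and (d), the result is a conformant plan that enters no door of any other gate.

*Adjustable doors.* Take a drawing with $b=m^{O(1)}$ cells from Lemma 2. Magnify it by a large multiple $\Lambda$ of $k$, and add the exit. In each door, take a magnified unit piece of the last segment of its last tooth. Along the middle third of this piece, insert three consecutive groups of further teeth with segments of length $k$. Each group has a number of teeth that is divisible by $k$ and of order $\Lambda$. Let $Z=O(b\Lambda)$ be the resulting number of cells, and put $V=tZ$.

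A *stretch* lengthens both legs of one tooth by $k$. The new teeth can grow to height $\Lambda/4$ without touching anything else, so each group admits $\Omega(\Lambda^2)$ stretches. Some $\Lambda=O(b)$ thus allows $V$ stretches per group.

Stretch the two outer groups of every door until each has between $Z$ and $2Z$ cells. Fix a sequence of $V$ stretches for each middle group. Given a vector $x$ with an entry $x_i\in\{0,\dots,V\}$ for each gate $i$, let $W(x)$ be the warehouse in which the doors of gate $i$ have received the first $x_i$ of these stretches. It has $N^{O(1)}$ cells.

*Costs.* The *skeleton* of a conformant plan is its sequence of junctions and passage types. By Lemma 1, all $W(x)$ have the same skeletons. Let $\mathrm{cost}(\pi,x)$ be the least number of actions of a conformant plan with skeleton $\pi$ in $W(x)$. It is the sum of the least lengths of its passages and of its final piece to home. Each summand depends on at most one entry of $x$. Let $\mathrm{opt}(x)$ be the least cost of a skeleton. The following properties hold.

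1. Raising $x_i$ by one raises each summand by an amount between $0$ and $M$. This is Lemma 1.
2. A summand that strictly increases was already at least $Z$. Indeed, a passage shorter than $Z$ cannot reach a middle group, so it remains available.
3. If all entries equal $V$, then $\mathrm{opt}(x)\ge V$, because every plan traverses a door.
4. If some $x_i=0$, then $\mathrm{opt}(x)<V$. Indeed, some conformant plan avoids the doors of all other gates, and so it is confined to at most $(1+4B)Z$ cells. A shortest such plan repeats no configuration.

*Ties.* By property 3, there is a componentwise minimal $x$ with $\mathrm{opt}(x)\ge V$. By property 4, all its entries are positive. For a nonempty set $S$ of gates with characteristic vector $1_S$, put $F(S)=\mathrm{opt}(x-1_S)$.

Minimality gives $F(S)<V=tZ$. An optimal skeleton for $x-1_S$ thus has fewer than $t$ summands of size at least $Z$. By properties 1 and 2, its cost at $x$ is at most $F(S)+tM$. Hence

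$$V-tM\le F(S)\le V-1 .$$

Also, $F$ does not decrease when $S$ shrinks.

Start with the set of all $N^{tM}$ gates and split it into $N$ equal parts. If some part has a larger value of $F$, continue with that part. This happens at most $tM-1$ times. We therefore reach a set $S$ with $N$ disjoint nonempty parts $T_1,\dots,T_N$ such that $F(T_j)=F(S)$ for all $j$.

Let $\pi_j$ be an optimal skeleton for $x-1_{T_j}$. By property 1, it is also optimal for $x-1_S$. Suppose that $\pi_j=\pi_{j'}=\pi$ for some $j\ne j'$, and put $\delta=\mathrm{cost}(\pi,x)-F(S)$. Then $\delta>0$. Lowering the entries in $T_j$ saves $\delta$, and so does lowering those in $T_{j'}$. These savings concern different summands, so

$$\mathrm{cost}(\pi,x-1_S)\le\mathrm{cost}(\pi,x)-2\delta<F(S),$$

a contradiction. The $N$ skeletons are thus distinct. Since the automaton is deterministic, every plan has only one skeleton. So $W(x-1_S)$ has at least $N$ conformant plans of least horizon. QED

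**Proof of Corollary 1.** Require that a move of cost $w$ be followed by exactly $w-1$ waits, and forbid all other waits. This condition is regular, so Proposition 1 turns it into a control theory, which is safe. Its conformant plans correspond bijectively to the move sequences from start to home, and the number of actions equals the cost. Now apply Theorem 3. QED
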